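\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\Box$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Haus}{{\rm Haus}}
\let\hat\widehat

\begin{document}

\begin{center}
{\bf\Large A SHORT PROOF OF THE CONVERGENCE\\[4pt] OF SINGULAR FEATURES}\\
\vspace{.5cm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\em A singular feature is the part of a density ridge on which a certain function of the Hessian eigenvalues exceeds a threshold. Genovese, Perone-Pacifico, Verdinelli and Wasserman bounded the Hausdorff error of its kernel estimator by appealing to their earlier theory of ridges. We prove their theorem directly, from one inequality for the true density and Brouwer's fixed point theorem. The proof uses no flow, no derivative of an eigenprojection and no third derivative of the estimator. It also gives a smaller bound under weaker conditions.}
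\end{quote}

\section{Introduction}

Suppose that a density $p$ on $\R^D$ is estimated from $n$ independent observations by a kernel estimator $\hat p$ with bandwidth $h$. To locate $d$-dimensional structure in the data, \citet{G16} compute the ridge $\hat R$ of $\hat p$ and keep the part $\hat R^\dagger$ on which an eigenvalue signature is large. Their main result (Theorem 3 there) compares this set with its population version $R^\dagger$:
\begin{equation}\label{eq::old}
\Haus(\hat R^\dagger,R^\dagger)=O_P(\psi_n+r_n),
\end{equation}
where
$$
\psi_n=h^2+\sqrt{\frac{\log n}{nh^{D+6}}},\qquad
r_n=h^2+\sqrt{\frac{\log n}{nh^{D+4}}}.
$$
The term $\psi_n$ comes from estimating third derivatives, and $r_n$ from estimating second derivatives.

We give a self-contained proof of (\ref{eq::old}) in which $\psi_n$ never arises. A ridge consists of zeros of the projected gradient $G$, and the argument has three steps:
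\begin{enumerate}\setlength{\itemsep}{0pt}
\item Around any point near $R^\dagger$ at which $G$ is small, there is a small normal disc on whose boundary $G$ points inward.
\item The estimate $\hat G$ is uniformly close to $G$, so it points inward too. By Brouwer's theorem, the disc meets both the true ridge and the estimated ridge.
\item The signature changes little across the disc, so the two ridges remain close after thresholding.
\end{enumerate}

{\em Related Work.}
The original proof of (\ref{eq::old}) imports its main step from Theorem 5 of \citet{G14}, which rests on Lemmas 2 and 3 and Theorem 4 of that paper. There one constructs the flow of $G$, parameterizes its paths by arclength from their limits, and differentiates $p$ twice along them, which involves the derivative of the eigenprojection. One then checks that $\hat p$ inherits the hypotheses on $p$, so that the argument can be repeated for the flow of $\hat G$. This check requires consistent third derivatives. Lemma \ref{lem::ridge} below replaces the whole chain. Two estimates in it are adapted from \citet{G14}: the bound on $\hat G-G$, and the comparison of the curvature of $p$ with the rotation of the normal space. The third step follows \citet{G16}.

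The rate $r_n$ is known for unthresholded ridges when higher derivatives are also estimated consistently; see Theorem 4 of \citet{G14}, and \citet{QP25}. \citet{Q26} obtains it for a related ``stable ridge'' when $nh^{D+8}/\log n\to\infty$, taking an infinitesimal form of our inequality (\ref{eq::inward}) as a hypothesis. For general zero sets, \citet{C22} derives one half of the Hausdorff bound from uniform closeness of the defining maps, and assumes closeness of their derivatives for the other half.

The closest argument is that of \citet{QY26}, who fit a manifold under vanishing Gaussian noise. They project the ridge equation onto a fixed normal space and solve it on a disc, and we use the same reduction. Their discs are normal to the underlying manifold, and they apply the contraction principle, for which they bound third derivatives of the estimator. Brouwer's theorem needs only continuity, and this is what shortens the proof here.

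\smallskip
{\em Outline.}
Section \ref{sec::background} fixes notation and states three textbook facts. Section \ref{sec::theory} contains the proof. Section \ref{sec::discussion} treats the bandwidth condition and the log density.

\section{Background: Ridges and Signatures}
\label{sec::background}

Fix $0\le d<D$. We use the Euclidean norm for vectors and the operator norm for matrices, and $B(x,r)$ is a closed ball. The Hausdorff distance between two sets is the infimum of those $r$ for which every point of either set is within $r$ of a point of the other.

For a symmetric matrix $A$, let $\lambda_1(A)\ge\cdots\ge\lambda_D(A)$ be its eigenvalues and put $\lambda_0=0$. Let $\Pi(A)$ be the orthogonal projector onto the span of the eigenvectors for $\lambda_{d+1},\ldots,\lambda_D$, with ties broken in any way. Writing $a_i=\max\{-\lambda_i(A),0\}$, the {\em signature} of $A$ is
$$
s(A)=\frac{a_{d+1}^2}{a_D}\prod_{i=1}^d\Bigl(1-\frac{a_i}{a_D}\Bigr),
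$$
with $s(A)=0$ if $a_D=0$. Note that $s(A)>0$ forces $\lambda_{d+1}(A)<0$.

Let $g=\nabla p$ and $H=\nabla^2p$, and set
$$
\lambda_j(x)=\lambda_j(H(x)),\quad L(x)=\Pi(H(x)),\quad G(x)=L(x)g(x),\quad S(x)=s(H(x)).
$$
The ridge and its thresholded part are\footnote{In \citet{G16} the sign condition is misprinted with $\lambda_{D-d}$, and the general signature formula with $\lambda_d$ in the denominators. We follow their assumption (A3) and their formulas for $D=3$. As in their asymptotic analysis, $H$ is the Hessian of $p$; for $\log p$ see Section \ref{sec::discussion}.}
$$
R=\{x:\ G(x)=0,\ \lambda_{d+1}(x)<0\},\qquad R^\dagger(t)=\{x\in R:\ S(x)\ge t\}.
$$
For a fixed $T>0$, the {\em singular feature} is $R^\dagger=R^\dagger(T)$. The proofs work equally well if the thresholds are strict. A hat denotes the same object built from $\hat p$, and the kernel estimator is
$$
\hat p(x)=\frac{1}{nh^D}\sum_{i=1}^nK\Bigl(\frac{x-X_i}{h}\Bigr).
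$$

We use three standard facts. For the first two see \citet[Chapters III and VII]{B97}, and for the third see \citet[Section 9.1]{E10}.

\smallskip
{\em Weyl's inequality.} For symmetric $A,\tilde A$ and every $j$, $|\lambda_j(A)-\lambda_j(\tilde A)|\le\|A-\tilde A\|$.

\smallskip
{\em The Davis--Kahan theorem.} If $\lambda_d(A)-\lambda_{d+1}(\tilde A)\ge\beta>0$, then $\|\Pi(A)-\Pi(\tilde A)\|\le\|A-\tilde A\|/\beta$. Hence $\Pi$ is continuous at every $A$ with $\lambda_d(A)>\lambda_{d+1}(A)$.

\smallskip
{\em Brouwer's theorem.} Let $N$ be a subspace of $\R^D$, and let $F:\{v\in N:\|v\|\le\rho\}\to N$ be continuous, with $v^TF(v)<0$ whenever $\|v\|=\rho$. Then $F$ has a zero. (Otherwise $\rho F/\|F\|$ has a fixed point $v$, for which $\|v\|=\rho$ and $v^TF(v)>0$.)

\section{Asymptotic Theory}
\label{sec::theory}

Write $\|H'(x)\|_\infty$ for the largest absolute value of a third partial derivative of $p$ at $x$. Our conditions involve constants $\beta,\epsilon,C>0$.

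\begin{itemize}\setlength{\itemsep}{1pt}
\item[(A1)] $p$ vanishes outside a compact set ${\cal X}$ and is $C^3$ on $\R^D$, with Lipschitz third derivatives.
\item[(A2)] $K$ is a symmetric $C^3$ probability density with a finite second moment. Its derivatives of order at most three are bounded, and those of order at most two are square integrable.
\item[(A3)] If $x\in R$ and $S(x)\ge T$, then $\lambda_{d+1}(x)<-\beta$ and $\lambda_d(x)-\lambda_{d+1}(x)>\beta$.
\item[(A4)] If $x\in R$ and $S(x)\ge T$, then $\|(I-L(x))g(x)\|\,\|H'(x)\|_\infty<\beta^2/(2D^{3/2})$.
\item[(A5)] If $S(x)\ge T$, then $\lambda_d(x)>\lambda_{d+1}(x)$.
\item[(A6)] If $|\gamma|<\epsilon$, then $\Haus(R^\dagger(T+\gamma),R^\dagger)\le C|\gamma|$.
\end{itemize}

Each asks no more than the condition with the same label in \citet{G16}. Those authors assume five derivatives, impose (A3) and (A4) on a neighborhood of all of $R$, and take all the eigenvalues to be distinct. Our (A2) spells out the part we need of the standard kernel conditions that they cite. Their condition (A7), that the signature is small far from the ridge, is not needed. If it is assumed, then together with their (A3) it implies our (A5).

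\subsection{The Density and the Signature}

The first two lemmas are routine, and the original proof uses both. The first is a known bound \citep{GG02,AMP16}, which we prove only for completeness.

\begin{lemma}\label{lem::kde}
Assume (A1) and (A2), and let $h\to0$ and $nh^{D+4}/\log n\to\infty$. There is a constant $c$ such that, with probability tending to one, $\sup_x|\partial^\alpha\hat p(x)-\partial^\alpha p(x)|\le c\,r_n$ for all $|\alpha|\le2$.
\end{lemma}

\begin{proof}
We have $\E\,\partial^\alpha\hat p(x)=\int K(u)\,\partial^\alpha p(x-hu)\,du$. Since $K$ is symmetric and $\partial^\alpha p$ has a Lipschitz gradient, the bias is $O(h^2)$ uniformly in $x$.

Let $\theta=\sqrt{\log n/(nh^D)}$, which tends to $0$. Put $\xi_i(x)=\theta\,(\partial^\alpha K)((x-X_i)/h)$ and $W=\sum_i(\xi_i-\E\xi_i)$. Then $\partial^\alpha\hat p-\E\,\partial^\alpha\hat p=\theta h^{-|\alpha|}W/\log n$, so it suffices to bound $\sup|W|$ by a multiple of $\log n$. The function
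$$
\sigma^2(x)=n\,\E\,\xi_1(x)^2=\log n\int(\partial^\alpha K(u))^2\,p(x-hu)\,du
$$
has supremum and integral at most $c_1\log n$, for some $c_1$. For large $n$ the summands of $W$ lie in $[-1,1]$, where $e^t\le1+t+t^2$. Thus $\E e^{\pm W}\le e^{\sigma^2}$, and
$$
\E\int(\cosh W-1)\,dx\le\int\sigma^2e^{\sigma^2}dx\le c_1n^{c_1}\log n.
$$
By Markov's inequality, $\int(\cosh W-1)\,dx\le n^{c_1+1}$ with probability tending to one. Also, $W$ has Lipschitz constant $O(n\theta/h)$, which is eventually at most $n^2$. If $|W(x)|>(c_1+2D+2)\log n$ at some $x$, the ball $B(x,n^{-2})$ alone contributes at least a fixed multiple of $n^{c_1+2}$ to the integral. On the event above this is impossible for large $n$.
\end{proof}

\begin{lemma}\label{lem::sig}
There is $\kappa>0$ such that $|s(A)-s(\tilde A)|\le\kappa\|A-\tilde A\|$ for all symmetric $A,\tilde A$.
\end{lemma}

\begin{proof}
On the convex set $\{0\le a_1\le\cdots\le a_D,\ a_D>0\}$, the partial derivatives of $s$ with respect to $a$ are polynomials in the ratios $a_i/a_D\in[0,1]$, hence bounded. So $s$ is Lipschitz in $a$, and this extends to $a=0$ because $0\le s\le a_D$. Now apply Weyl's inequality.
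\end{proof}

\subsection{The Ridge}

The rest of the argument is deterministic. For $\eta>0$, call an arbitrary $C^2$ function $\hat p$ {\em $\eta$-close} if $\|\hat g-g\|\le\eta$ and $\|\hat H-H\|\le\eta$ everywhere. Set
$$
b=1+\frac{\sup_x\|g(x)\|}{\beta},\qquad \rho=\frac{5b\eta}{\beta}.
$$

\begin{lemma}\label{lem::ridge}
Assume (A1), (A3) and (A4), and let $z\in R$ with $S(z)\ge T$. There is $\tau>0$ such that, for all sufficiently small $\eta$ and every $\eta$-close $\hat p$, each $x\in(R\cup\hat R)\cap B(z,\tau)$ lies within $\rho$ of a point of $R$ and within $\rho$ of a point of $\hat R$.
\end{lemma}

\begin{proof}
By (A3) and Weyl's inequality, $\lambda_d(A)-\lambda_{d+1}(\tilde A)>\beta$ for all $A,\tilde A$ in a neighborhood of $H(z)$. By Davis--Kahan, $\Pi$ is $(1/\beta)$-Lipschitz there. So if $\tau$ and $\eta$ are small, then on $B(z,2\tau)$ the field $\hat G$ is continuous and
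\begin{equation}\label{eq::close}
\hat\lambda_{d+1}<0,\qquad \|\hat L-L(z)\|<1,\qquad
\|\hat G-G\|\le\|\hat g-g\|+\|\hat L-L\|\,\|g\|\le b\eta.
\end{equation}

Let $N$ be the range of $L(z)$ and let $m=D^{3/2}\|H'(z)\|_\infty$. As $x,y\to z$ with $v=y-x\in N$,
$$
L(y)v=v+o(\|v\|),\quad g(y)-g(x)=H(z)v+o(\|v\|),\quad \|H(y)-H(x)\|\le(m+o(1))\|v\|.
$$
The last bound holds because each entry of $H(y)-H(x)$ is at most $(m/D+o(1))\|v\|$ in absolute value. Therefore
\begin{align*}
v^T(G(y)-G(x))&=(L(y)v)^T(g(y)-g(x))+v^T(L(y)-L(x))g(x)\\
&\le\Bigl(\lambda_{d+1}(z)+\frac{m\|g(z)\|}{\beta}+o(1)\Bigr)\|v\|^2.
\end{align*}
Here $\lambda_{d+1}(z)<-\beta$ by (A3). Since $L(z)g(z)=0$, (A4) says that $m\|g(z)\|/\beta<\beta/2$. After shrinking $\tau$, we thus have
\begin{equation}\label{eq::inward}
v^T(G(x+v)-G(x))\le-\frac{\beta}{2}\|v\|^2\qquad
\mbox{for }x\in B(z,\tau),\ v\in N,\ \|v\|\le\tau.
\end{equation}

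Take $\eta$ so small that $\rho\le\tau$, and let $x$ be as in the statement. One of $G(x)$ and $\hat G(x)$ is zero, so $\|G(x)\|\le b\eta$. Define $F(v)=L(z)\hat G(x+v)$ for $v\in N$ with $\|v\|\le\rho$. When $\|v\|=\rho$, (\ref{eq::close}) and (\ref{eq::inward}) give
$$
v^TF(v)=v^T\hat G(x+v)\le v^T(G(x+v)-G(x))+2b\eta\rho\le-\frac{\beta}{2}\rho^2+2b\eta\rho<0.
$$
By Brouwer's theorem, $L(z)\hat G(y)=0$ for some $y\in B(x,\rho)$. As $\hat L(y)\hat G(y)=\hat G(y)$, this means that $\hat G(y)=(\hat L(y)-L(z))\hat G(y)$. Now (\ref{eq::close}) gives $\hat G(y)=0$ and $\hat\lambda_{d+1}(y)<0$. Hence $y\in\hat R$.

This used nothing about $x\in B(z,\tau)$ except that $\|G(x)\|\le b\eta$. Since $p$ is itself $\eta$-close, we may replace $\hat p$ by $p$ and obtain a point of $R$ in $B(x,\rho)$ as well.
\end{proof}

\subsection{The Singular Feature}

\begin{theorem}\label{thm::main}
Assume (A1)--(A6). There is a constant $c$ such that $\Haus(\hat R^\dagger,R^\dagger)\le c\eta$ for all sufficiently small $\eta$ and every $\eta$-close $\hat p$. In particular, if $h\to0$ and $nh^{D+4}/\log n\to\infty$, the kernel estimator satisfies
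$$
\Haus(\hat R^\dagger,R^\dagger)=O_P(r_n),
$$
and hence (\ref{eq::old}).
\end{theorem}

\begin{proof}
Let $M$ be a Lipschitz constant for $H$ and put $\gamma=\kappa(2\eta+M\rho)$. By Lemma \ref{lem::sig},
\begin{equation}\label{eq::sig}
|\hat S(y)-S(x)|<\gamma\qquad\mbox{whenever }\|x-y\|\le\rho.
\end{equation}
We claim that, for small $\eta$, each point of $R^\dagger$ or $\hat R^\dagger$ is within $\rho+2C\gamma$ of the other set. This is a constant multiple of $\eta$, so the first assertion follows, and Lemma \ref{lem::kde} then gives the second.

Suppose the claim fails at points $x_k\in R^\dagger\cup\hat R_k^\dagger$, for $\eta_k$-close functions $\hat p_k$ with $\eta_k\to0$. By (\ref{eq::sig}), $S(x_k)>T-\gamma_k$, which is eventually positive. So $x_k\in{\cal X}$, and we may assume that $x_k\to z$. Then $S(z)\ge T$. Consequently $\lambda_{d+1}(z)<0$ and, by (A5), $\Pi$ is continuous at $H(z)$. Both $G(x_k)$ and $\hat G_k(x_k)$ therefore tend to $G(z)$. For each $k$ one of them is zero, so $z\in R$.

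Take $\tau$ from Lemma \ref{lem::ridge} at this $z$. Fix $k$ so large that the lemma applies, $\gamma_k<\epsilon$ and $B(x_k,2C\gamma_k)\subset B(z,\tau)$, and drop $k$ from all symbols except $x_k$.

If $x_k\in R^\dagger$, then (A6) gives $x\in R^\dagger(T+\gamma)$ within $2C\gamma$ of $x_k$. Lemma \ref{lem::ridge} gives $y\in\hat R$ within $\rho$ of $x$. By (\ref{eq::sig}), $\hat S(y)>T$, so $y\in\hat R^\dagger$.

If $x_k\in\hat R^\dagger$, then Lemma \ref{lem::ridge} gives $x\in R$ within $\rho$ of $x_k$. By (\ref{eq::sig}), $x\in R^\dagger(T-\gamma)$, so (A6) gives a point of $R^\dagger$ within $2C\gamma$ of $x$.

In both cases the claim holds at $x_k$, a contradiction.
\end{proof}

\section{Discussion}
\label{sec::discussion}

The proof asks only that the estimated gradient and Hessian be continuous and uniformly accurate, so it applies to any estimator with these properties. We close with three comments on its scope.

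First, the bandwidth condition in Theorem 3 of \citet{G16} is printed as $nh^{2/(D+6)}/\log n\to\infty$. Their proof relies on their Lemma 1, which requires $nh^{D+6}/\log n\to\infty$, and we take this to be what was meant. It is stronger than our condition. For an arbitrary $h\to0$ we still have
$$
\min\{1,\Haus(\hat R^\dagger,R^\dagger)\}=O_P(r_n),
$$
since Theorem \ref{thm::main} applies along subsequences with $r_n\to0$ and the bound is trivial along those with $r_n$ bounded below.

Under the printed condition this truncation is unavoidable, because $\hat R^\dagger$ may be empty. Take $D=3$, $d=2$, the Gaussian kernel and $h=n^{-2}$. By a union bound, with probability $1-O(1/n)$ no two observations are within $1/n$ of each other. Then, uniformly in $x$, all observations but the nearest contribute $o(1)$ in total to $\hat H(x)$. The nearest contributes a positive multiple of a matrix $uu^T-I$, which has $\lambda_2=\lambda_3$ and so has signature zero. By Lemma \ref{lem::sig}, $\sup\hat S=o(1)$ on this event.

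Second, when describing their algorithm, \citet{G16} also use the log density. The Hessian of $\log p$ is unbounded near the edge of a compact support, so the uniform Hessian bound on which their proof and ours rely is unavailable there. Theorem \ref{thm::main} does hold for logarithms if all sets are restricted to a compact $\Omega$ on which $p>0$, with $\{x\in R:S(x)\ge T\}$ in its interior and with (A3)--(A6) imposed on $\log p$ in $\Omega$. Indeed, Lemma \ref{lem::kde} includes $\alpha=0$, so with probability tending to one the first two derivatives of $\log\hat p-\log p$ are $O(r_n)$ on a neighborhood of $\Omega$. The Hessian of $\log p$ is Lipschitz there, Lemma \ref{lem::ridge} is local, and $\Omega$ replaces ${\cal X}$ when the limit $z$ is extracted. If logarithms are used for the signature alone, then (\ref{eq::sig}) holds on $\Omega$ with a larger constant in $\gamma$. The only other change is that the sign and gap conditions at $z$ come from (A3) and (A7) of \citet{G16}.

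Finally, Theorem \ref{thm::main}, like the original result, concerns the exact set $\hat R^\dagger$ and not a finite approximation computed by mean shift. It also says nothing about topology. Brouwer's theorem gives an estimated ridge point in each disc, but not a unique one, and existence is all that the Hausdorff distance requires.

\begin{thebibliography}{10}

\bibitem[Arias-Castro et~al.(2016)]{AMP16}
E.~Arias-Castro, D.~Mason and B.~Pelletier.
On the estimation of the gradient lines of a density and the consistency of the mean-shift algorithm.
\emph{Journal of Machine Learning Research}, 17(43):1--28, 2016.

\bibitem[Bhatia(1997)]{B97}
R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.

\bibitem[Chen(2022)]{C22}
Y.-C. Chen.
Solution manifold and its statistical applications.
\emph{Electronic Journal of Statistics}, 16, 2022. arXiv:2002.05297.

\bibitem[Evans(2010)]{E10}
L.~C. Evans. \emph{Partial Differential Equations}, second edition. American Mathematical Society, 2010.

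\bibitem[Genovese et~al.(2014)]{G14}
C.~R. Genovese, M.~Perone-Pacifico, I.~Verdinelli and L.~Wasserman.
Nonparametric ridge estimation.
\emph{The Annals of Statistics}, 42(4):1511--1545, 2014.

\bibitem[Genovese et~al.(2016)]{G16}
C.~R. Genovese, M.~Perone-Pacifico, I.~Verdinelli and L.~Wasserman.
Finding singular features. arXiv:1606.00265, 2016.

\bibitem[Gin\'e and Guillou(2002)]{GG02}
E.~Gin\'e and A.~Guillou.
Rates of strong uniform consistency for multivariate kernel density estimators.
\emph{Annales de l'Institut Henri Poincar\'e (B)}, 38:907--921, 2002.

\bibitem[Qiao(2026)]{Q26}
W.~Qiao.
Stable density ridges: consistency and convergence of subspace constrained mean shift.
arXiv:2608.05112, 2026.

\bibitem[Qiao and Polonik(2025)]{QP25}
W.~Qiao and W.~Polonik.
Algorithms for ridge estimation with convergence guarantees.
\emph{Journal of Machine Learning Research}, 26:1--50, 2025.

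\bibitem[Qiao and Yao(2026)]{QY26}
W.~Qiao and Z.~Yao.
Manifold fitting by log-density ridges under Gaussian noise.
arXiv:2612.35270, 2026.

\end{thebibliography}

\end{document}
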